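# Spheres, Normal Lines and Zeros of the Score: The rigidity of the stable latent set

Claude

*Autonomous unpublished manuscript*

## Abstract

Ventura et al. (2025) describe generative diffusion through the *stable latent set*, which consists of the stable zeros of the score of the uniform distribution on the data manifold. We ask for which curved manifolds this set is itself a manifold of the right dimension. Let the data have a smooth positive density on a smooth closed submanifold of $\mathbb R^d$ of positive dimension. We prove that, unless this submanifold is a union of concentric round hyperspheres, the times at which the exact score vanishes on a hypersurface form a finite set or a sequence tending to zero. Hence, in every dimension, unions of concentric spheres are the only closed hypersurfaces whose stable latent set is a copy of the data manifold at all small times. For a connected closed hypersurface of the unit sphere that is not both minimal and centrally symmetric, the same property holds if and only if the hypersurface is isoparametric. The proofs continue the score to complex time, where its zeros detect all the normal lines of the data manifold.

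## 1 Introduction

The Jacobian of the score carries information about the geometry of the data. Stanczuk et al. (2022) used a gap in its spectrum to estimate the dimension of the data manifold $\mathcal M$, and Ventura et al. (2025) computed how such gaps evolve for linear manifolds. To interpret the spectra, they introduced a time-dependent set $\mathcal M_t$ of stable zeros of the score. In their picture, small eigenvalues correspond to directions tangent to $\mathcal M_t$, and $\mathcal M_t$ approaches $\mathcal M$ at the end of generation.

This picture is exact for a linear subspace, and it holds at small times for a round sphere. Both have many symmetries. Since a zero of the score solves $d$ equations in $d$ unknowns, one may wonder which other shapes can sustain a whole manifold of zeros. The zeros are free to move and deform with time, so rigidity theorems for stationary level sets of the heat flow do not apply.

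We give two answers, valid in arbitrary dimension:

I) A hypersurface of zeros lasting for any interval of times forces the data manifold to consist of **concentric spheres**.

II) Among connected hypersurfaces of the unit sphere, those with a lasting latent manifold are the **isoparametric** ones, apart from possible exceptions that are minimal and centrally symmetric.

Both follow from one dichotomy: either the complex zeros of codimension one form an algebraic set, or a generic point lies on only one normal of $\mathcal M$.

## 2 Background on diffusion under the manifold hypothesis

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact $C^\infty$ embedded submanifold without boundary, of dimension $1\le m\le d-1$. It need not be connected. We write $dy$ for its volume measure, $\mathrm{II}$ for its second fundamental form and $\vec H=\operatorname{tr}\mathrm{II}$. The internal density $\rho$ is smooth and positive. The variance-exploding process has density

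$$p_t(z)=(2\pi t)^{-d/2}\int_{\mathcal M}e^{-|z-y|^2/2t}\rho(y)\,dy .$$

Let $\langle\cdot\rangle$ denote the average over $y$ with weight proportional to this integrand. The score and its Jacobian $J$ satisfy

$$t\,\nabla\log p_t(z)=\langle y\rangle-z,\qquad t^2J(z,t)=\operatorname{Cov}(y)-tI_d. \tag{1}$$

The zero set $Z_t=\{\nabla\log p_t=0\}$ is real analytic, so its dimension is well defined. By (1), it lies in the convex hull of $\mathcal M$. For $t>(\operatorname{diam}\mathcal M)^2$ it is a single point, because $\log p_t$ is then strictly concave.

## 3 The stable latent set and the ridge

For constant $\rho$, the **stable latent set** of Ventura et al. is

$$\mathcal M_t=\{z\in Z_t: J(z,t)\preceq0\}.$$

We call $\mathcal M$ **persistent** if $\mathcal M_t$ is homeomorphic to $\mathcal M$ for all sufficiently small $t>0$.

The next lemma locates the zeros near $\mathcal M$. It is a routine consequence of Laplace's method and is derived in Appendix A.

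**Lemma 1.** There are $r,t_0>0$ and a smooth normal field $\eta$ on $\mathcal M\times[0,t_0)$, with $\eta(x,0)=\vec H(x)/2$, such that the following holds for $0<t<t_0$. Let $\mathcal T$ be the open tube of radius $r$ around $\mathcal M$, and define the ridge and its height by

$$R_t=\{x+t\eta(x,t):x\in\mathcal M\},\qquad h_t(x)=\log p_t(x+t\eta(x,t)).$$

1. The point $x+t\eta(x,t)$ is the only critical point, and the maximum, of $p_t$ on the normal disc of radius $r$ at $x$. In particular $Z_t\cap\mathcal T\subset R_t$.
2. For constant $\rho$, we have $\mathcal M_t\subset R_t$, with equality if and only if $h_t$ is locally constant.
3. For constant $\rho$, we have $h_t(x)=C(t)+\frac t4|\mathrm{II}(x)|^2+O(t^2)$, where $C(t)$ does not depend on $x$.

The ridge is diffeomorphic to $\mathcal M$. By invariance of domain, a subset of $R_t$ homeomorphic to $\mathcal M$ is a union of components, and by counting components it is all of $R_t$. Thus $\mathcal M$ is persistent exactly when $\mathcal M_t=R_t$ for small $t$. In that case $|\mathrm{II}|$ is locally constant.

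## 4 Phenomenology of persistent latent manifolds

### 4.1 Hypersurfaces of zeros

The first result concerns all zeros, stable or not, and all times.

**Theorem 1.** Let $\mathcal M$ and $\rho$ be as in Section 2. Unless $\mathcal M$ is a finite union of concentric round $(d-1)$-spheres, for every $\varepsilon>0$ there are only finitely many $t\ge\varepsilon$ with $\dim Z_t=d-1$.

In particular, a closed hypersurface of $\mathbb R^d$ is persistent if and only if it is a finite union of concentric round spheres.

The nonlinear synthetic data of Ventura et al. lie on an ellipsoid. Theorem 1 applies inside its linear span. If the ellipsoid is not round, the zero set of the exact score has smaller dimension than the ellipsoid, except possibly at a discrete set of times.

### 4.2 Normalized data

A connected hypersurface of the unit sphere $S^{d-1}$ is *isoparametric* if its principal curvatures are constant. It is *minimal* if its mean curvature in the sphere vanishes identically.

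**Theorem 2.** Let $d\ge3$ and let $\mathcal M$ be a connected closed hypersurface of $S^{d-1}\subset\mathbb R^d$.

1. If $\mathcal M$ is isoparametric, it is persistent.
2. If $\mathcal M$ is persistent, then either it is isoparametric, or it is minimal, has constant $|\mathrm{II}|$, and satisfies $\mathcal M=-\mathcal M$.

There are isoparametric hypersurfaces on which no group of isometries acts transitively (Ozeki and Takeuchi, 1975). So in codimension two, persistence does not imply homogeneity.

For $d\le5$, a closed minimal hypersurface of $S^{d-1}$ with constant $|\mathrm{II}|$ is isoparametric (Lawson, 1969; Chang, 1993). In these dimensions Theorem 2 is an unconditional equivalence.

### 4.3 The mechanism

Here is the informal reason for both results. At small real time, the score at $x$ sees only the nearest point of $\mathcal M$. At small imaginary time, the feet of all the normals through $x$ contribute at the same order, and each pulls along its own normal. Cancelling these pulls is one condition if the normals coincide, and should be at least two conditions otherwise. A hypersurface of zeros can afford only one.

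## 5 Theoretical analysis of the zeros of the score

### 5.1 The score as an entire function

We treat two settings together. In the round setting, $\mathcal M$ is a hypersurface of $S^{d-1}$.

| | flat setting | round setting |
|---|---|---|
| ambient space $\mathcal X$ | $\mathbb R^d$ | $S^{d-1}$ |
| variable $\Xi\in\mathbb C^n$ | $(\xi,s)$, $\ n=d+1$ | $\xi$, $\ n=d$ |
| lift $Y(y)\in\mathbb R^n$ | $(y,-\lvert y\rvert^2/2)$ | $y$ |
| direction $\theta_x\in\mathbb R^n$ | $(x,1)$ | $x$ |
| $B(\Xi,y)$ | $sy-\xi$ | $\xi\wedge y$ |

Define the vector-valued entire function

$$\Psi(\Xi)=\int_{\mathcal M}B(\Xi,y)\,e^{\Xi\cdot Y(y)}\rho(y)\,dy .$$

By (1), in the flat setting $z\in Z_t$ if and only if $\Psi(z/t,1/t)=0$. In the round setting, $z\in Z_t$ implies $\Psi(z/t)=0$. Moreover $\Psi\not\equiv0$: in the flat setting because $Z_t$ is bounded, and in the round setting because the data are not rotation invariant.

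Let $\mathcal V$ be the union of the irreducible components of $\{\Psi=0\}$ of dimension $n-1$. The other components meet $\mathbb R^n$ in a set of dimension at most $n-2$. Hence every smooth piece of hypersurface in $\mathbb R^n$ on which $\Psi$ vanishes is contained in $\mathcal V$.

A *normal* of $\mathcal M$ is a complete geodesic of $\mathcal X$ that meets $\mathcal M$ orthogonally at some point.

**Proposition 1.** In either setting, at least one of the following holds.

- (a) Every point of some dense open subset of $\mathcal X$ lies on exactly one normal of $\mathcal M$.
- (b) $\mathcal V$ is empty or is the zero set of a polynomial.

### 5.2 Several normals force algebraic zeros

We need two lemmas. The first is proved in Appendix B.

**Lemma 2.** Let $\psi$ be a Morse function on $\mathcal M$ with critical points $y_j$. The following estimates hold with nonzero constants $c_j^\pm$ and $c_*$, uniformly for $g$ in bounded subsets of $C^\infty(\mathcal M)$.

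1. As $\omega\to\pm\infty$,
$$|\omega|^{m/2}\int e^{i\omega\psi}g\,dy=\sum_jc_j^\pm e^{i\omega\psi(y_j)}g(y_j)+o(1).$$
2. If $\psi$ has a unique maximizer $y_*$, then as $\operatorname{Re}\lambda\to+\infty$, uniformly in $\operatorname{Im}\lambda$,
$$\lambda^{m/2}\int e^{\lambda(\psi-\psi(y_*))}g\,dy=c_*g(y_*)+o(1).$$

**Lemma 3.** Let $Y_1,\dots,Y_N$ be the vertices of a convex polytope $K\subset\mathbb R^n$, and let $b_1,\dots,b_N$ be nonzero complex vectors. Let $G$ be the graph on these vertices formed by the edges $[Y_i,Y_j]$ of $K$ for which $b_i,b_j$ are linearly independent. If $G$ is connected, the zero set of

$$E(w)=\sum_jb_je^{w\cdot Y_j},\qquad w\in\mathbb C^n,$$

has dimension at most $n-2$.

*Proof.* Choose $c>0$ such that $|\alpha b_i+\beta b_j|\ge c(|\alpha|+|\beta|)$ for all edges of $G$ and all $\alpha,\beta\in\mathbb C$. For each vertex and each edge of $G$, put

$$C_j=\Big\{u\in\mathbb R^n:|b_j|e^{u\cdot Y_j}>\sum_{l\ne j}|b_l|e^{u\cdot Y_l}\Big\},$$

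$$C_{ij}=\Big\{u\in\mathbb R^n:c\,e^{u\cdot(Y_i+Y_j)/2}>\sum_{l\ne i,j}|b_l|e^{u\cdot Y_l}\Big\}.$$

These sets are open and convex, and $E(w)\neq0$ whenever $\operatorname{Re}w$ belongs to their union $C$.

The set $C_{ij}$ meets both $C_i$ and $C_j$. To see this, take $u=Tu_0\pm T'(Y_i-Y_j)$, where $u_0$ exposes the edge and $T\gg T'\gg1$. Hence $C$ is connected. Almost every ray from the origin eventually lies in some $C_j$, so the convex hull of $C$ is $\mathbb R^n$.

A component of $\{E=0\}$ of dimension $n-1$ would be the zero set of an entire function $f$. Bochner's tube theorem states that a holomorphic function on $C+i\mathbb R^n$, with $C$ open and connected, extends holomorphically to $\operatorname{conv}(C)+i\mathbb R^n$. Thus $1/f$ would be entire, a contradiction. ∎

*Proof of Proposition 1.* For $x\in\mathcal X$, the function $\psi_x(y)=\theta_x\cdot Y(y)$ equals $-|x-y|^2/2$ up to a constant. Let $U$ be the set of $x\notin\mathcal M$ for which $\psi_x$ is Morse on $\mathcal M$. In the round setting we also remove $-\mathcal M$ from $U$. This set is open, and it is dense by Sard's theorem.

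For $x\in U$, the critical points $y_j$ of $\psi_x$ are the feet of the normals through $x$. The vectors $b_j=B(\theta_x,y_j)$ are nonzero. Two of them are linearly dependent exactly when the two feet lie on one geodesic through $x$; we then call the feet *aligned*.

Suppose that (a) fails. Then there is a ball $\mathcal B\subset U$ on which the feet $y_1(x),\dots,y_N(x)$ are smooth functions and are never all aligned. Write $Y_j=Y(y_j)$.

**Step 1: general position.** Consider the finitely many closed conditions "two given feet are equidistant from $x$", "two given feet are aligned" and "four given lifts $Y_j$ are coplanar". After shrinking $\mathcal B$, each holds everywhere or nowhere on $\mathcal B$.

Since $y_j$ is a critical point, the geodesic distance from $x$ to $y_j(x)$ has gradient $-e_j$, where $e_j$ is the unit vector at $x$ pointing to $y_j$. If two of these distances agreed on $\mathcal B$, their gradients would agree, and so would the feet. Hence the critical values of $\psi_x$ are distinct.

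Next, suppose that two aligned pairs of feet lie on different normals and have coplanar lifts. Then the four feet lie on a circle. Let $\alpha,\alpha'$ and $\beta,\beta'$ be their signed distances from $x$ along the unit directions $e$ and $\tilde e$ of the two normals. The intersecting chords theorem gives, throughout $\mathcal B$,

$$\alpha\alpha'=\beta\beta'\quad\text{(flat)},\qquad \tan\tfrac\alpha2\tan\tfrac{\alpha'}2=\tan\tfrac\beta2\tan\tfrac{\beta'}2\quad\text{(round)}. \tag{2}$$

The round identity follows from the flat one by stereographic projection from $-x$.

We have $\nabla\alpha=\nabla\alpha'=-e$ and $\nabla\beta=\nabla\beta'=-\tilde e$. As $e$ and $\tilde e$ are independent, both sides of (2) have zero gradient. In the flat setting this gives $\alpha+\alpha'=0$, contradicting the distinctness of the distances. In the round setting it gives

$$\big(\tan\tfrac\alpha2+\tan\tfrac{\alpha'}2\big)\big(1+\tan\tfrac\alpha2\tan\tfrac{\alpha'}2\big)=0,$$

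and likewise for $\beta,\beta'$. So both pairs are antipodal, and the two segments joining them cross at the origin.

Fix $x\in\mathcal B$ and let $K=\operatorname{conv}\{Y_j\}$. Every $Y_j$ is a vertex, because $Y(\mathcal X)$ is strictly convex. Edges of a polytope cannot cross, so we have shown:

$$\text{two edges of a 2-face of }K\text{ that both join aligned feet belong to the same normal.} \tag{3}$$

**Step 2: the graph $G$ of Lemma 3 is connected.** Otherwise some edge of $K$ joins different components of $G$. Its feet are aligned, say on the normal $\gamma$. Since not all feet are aligned, $N\ge3$ and $\dim K\ge2$.

Take any 2-face containing this edge. Going around its boundary, we find a second edge joining different components of $G$. By (3), it also belongs to $\gamma$. The face therefore lies in the affine 2-plane spanned by the conic $Y(\gamma)$.

The 2-faces containing a given edge affinely span $K$. Hence $K$ lies in this plane, and all the feet lie on $\gamma$. This is a contradiction.

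**Step 3: the projection of $\mathcal V$ along $\theta_x$ is proper.** Otherwise there are points $\lambda_k\theta_x+w_k\in\mathcal V$ with $w_k$ bounded and $|\lambda_k|\to\infty$. We have

$$\frac{\Psi(\lambda\theta_x+w)}{\lambda}=\int e^{\lambda\psi_x}\Big(B(\theta_x,y)+\frac{B(w,y)}\lambda\Big)e^{w\cdot Y(y)}\rho\,dy. \tag{4}$$

The maximizer and the minimizer of $\psi_x$ are unique. Lemma 2(2), applied to $\pm\psi_x$, shows that (4) is nonzero when $w$ is bounded and $|\operatorname{Re}\lambda|$ is large. So $\operatorname{Re}\lambda_k$ is bounded, and after absorbing it in $w_k$ we may take $\lambda_k=i\omega_k$.

Pass to a subsequence along which $\omega_k$ has constant sign, $w_k\to w_*$, and all the phases $e^{i\omega_k\psi_x(y_j)}$ converge. By Lemma 2(1),

$$E_k(w):=\frac{|\omega_k|^{m/2}}{i\omega_k}\Psi(i\omega_k\theta_x+w)\longrightarrow E(w)=\sum_jc_jb_je^{w\cdot Y_j}$$

locally uniformly, with all $c_j\ne0$.

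By Step 2 and Lemma 3, $\dim\{E=0\}\le n-2$. So there is a complex 2-plane $\Lambda$ such that $E$ has no zero on some small sphere of $w_*+\Lambda$ centered at $w_*$. For large $k$, the function $E_k$ has no zero on the corresponding sphere of $w_k+\Lambda$. Its zeros inside that sphere form a compact analytic set, and are therefore finite in number. However, the hypersurface $\mathcal V-i\omega_k\theta_x$ passes through $w_k$, so it meets $w_k+\Lambda$ in a set of positive dimension there. This is a contradiction.

**Step 4: algebraicity.** Choose $n$ points of $\mathcal B$ whose directions $\theta_x$ are linearly independent, and use these directions as coordinate axes. If $\mathcal V\neq\emptyset$, Step 3 shows that its projection to each coordinate hyperplane is a branched covering of finite degree.

By Wirtinger's formula, the volume of a piece of $\mathcal V$ is the sum of the volumes of these $n$ projections, counted with multiplicity. So the volume of $\mathcal V$ in the ball of radius $R$ is $O(R^{2n-2})$. By a theorem of Stoll (1964), a closed analytic subset of $\mathbb C^n$ of pure dimension $k$ and volume growth $O(R^{2k})$ is algebraic. This proves (b). Chirka (1989) covers the facts about analytic sets used here. ∎

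### 5.3 A single normal forces constant curvatures

**Proposition 2.** Let $\Sigma$ be a connected closed embedded hypersurface of $\mathcal X$ satisfying (a). In the flat setting $\Sigma$ is a round sphere. In the round setting it is isoparametric.

*Proof.* Choose a side of $\Sigma$, and let $\gamma_y(u)$ be the unit-speed normal from $y\in\Sigma$ into that side. Let $c(y)\in(0,\infty]$ be the cut distance, that is, the supremum of the $u$ with $\operatorname{dist}(\gamma_y(u),\Sigma)=u$. We use two classical facts: $c$ is continuous, and there is no focal point before the cut distance.

The map $(y,u)\mapsto\gamma_y(u)$ is a local diffeomorphism on a dense open set. Hence, among pairs $(y,\varepsilon)$ with $c(y)<\infty$ and $\varepsilon>0$ small, there is a dense set for which $x=\gamma_y(c(y)+\varepsilon)$ lies on only one normal.

For such a pair, a nearest point of $\Sigma$ to $x$ lies on $\gamma_y$, and $\gamma_y$ is orthogonal to $\Sigma$ there. Its distance $\delta$ from $x$ belongs to $[c-\varepsilon,c+\varepsilon)$, and its parameter is $c+\varepsilon\pm\delta$. The minus sign would give a parameter in $(0,2\varepsilon]$, which is impossible for small $\varepsilon$. So the parameter belongs to $[2c,2c+2\varepsilon]$.

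Passing to the limit, whenever $c(y)<\infty$ the geodesic $\gamma_y$ meets $\Sigma$ orthogonally at

$$\sigma(y)=\gamma_y(2c(y)).$$

By the implicit function theorem, $c$ is smooth where it is finite. By the first variation of length, its derivative is zero there. So $c$ is constant, possibly infinite. The same holds for the cut distance $c'$ on the other side.

Suppose $c<\infty$. The open chord from $y$ to $\sigma(y)$ does not meet $\Sigma$, since its midpoint is at distance $c$ from $\Sigma$. Hence $\sigma$ is a smooth involution and

$$\gamma_{\sigma(y)}(u)=\gamma_y(2c-u).$$

Let $\mathcal F$ be the set of real $u$ for which $y\mapsto\gamma_y(u)$ fails to be an immersion somewhere. It is disjoint from $(-c',c)$. By the last identity it is invariant under $u\mapsto2c-u$ when $c$ is finite, and similarly under $u\mapsto-2c'-u$ when $c'$ is finite.

In the round setting both distances are finite, so $\mathcal F\subset c+(c+c')\mathbb Z$. Every principal curvature equals $\cot u$ for some $u\in\mathcal F$. By continuity, the principal curvatures are constant.

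In the flat setting, take $c$ on the bounded side. Then $c$ is finite, and $c'=\infty$, as one sees at a point of $\Sigma$ farthest from the origin. Thus $\mathcal F\subset\{c\}$, and every principal curvature is $0$ or $1/c$. At that farthest point none is zero. By continuity they all equal $1/c$, so $\Sigma$ is a sphere. ∎

### 5.4 The Euclidean case

*Proof of Theorem 1.* Consider the real analytic set $\mathcal Z=\{(z,t):t>0,\ z\in Z_t\}$.

Suppose first that $\dim\mathcal Z\le d-1$. Take a locally finite stratification of $\mathcal Z$ into connected analytic manifolds. If $\dim Z_t=d-1$, the slice $Z_t\times\{t\}$ contains an open piece of a stratum, so time is constant on that stratum. The part of $\mathcal Z$ with $\varepsilon\le t\le(\operatorname{diam}\mathcal M)^2$ is compact and meets finitely many strata. This gives the required finiteness.

Suppose now that $\dim\mathcal Z=d$. We must show that $\mathcal M$ consists of concentric spheres. Steps 1 and 2 rule out alternative (b) of Proposition 1, and Step 3 uses alternative (a).

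**Step 1: algebraic zeros enclose a fixed ball.** If (b) holds, there is an irreducible polynomial $P$ with $\{P=0\}\subset\{\Psi=0\}$ that vanishes on a real $d$-dimensional manifold in $\{s>0\}$. Up to a scalar, $P$ is real, since otherwise this manifold would lie in the codimension-two set $\{P=\bar P=0\}$. For the same reason of dimension, $\nabla P$ is nonzero somewhere on it. Thus

$$\tilde P(z,t)=P(z/t,1/t)$$

takes both signs for $t>0$, and it vanishes only at zeros of the score.

The complement of the convex hull of $\mathcal M$ is connected. So we may assume that $\tilde P>0$ there for all $t$. The open set $W=\{t>0,\ \tilde P<0\}$ is nonempty, and its time slices $W_t$ lie in the convex hull.

We claim that $W_{t_k}$ meets the tube $\mathcal T$ for some sequence $t_k\to0$. If not, $\nabla p_t\to0$ uniformly on $W_t$ as $t\to0$. Each $\partial_ip_t$ solves the heat equation and vanishes on $\partial W\cap\{t>0\}$. The weak maximum principle then gives $\nabla p_t=0$ on $W$, which contradicts analyticity.

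By Lemma 1, $\tilde P(\cdot,t_k)$ has no zero in $\mathcal T\setminus R_{t_k}$, so $W_{t_k}$ contains a component of this set. The ridge is within $O(t_k)$ of $\mathcal M$. Hence, for large $k$, every such component contains a point at distance $r/2$ from $\mathcal M$, together with the ball of radius $r/4$ around it. After passing to a subsequence, a fixed ball of radius $r/5$, with center $x'$, lies in every $W_{t_k}$.

**Step 2: continuation to negative time.** Let $y_0$ be a farthest point of $\mathcal M$ from $x'$. Put $\ell=|x'-y_0|$ and $e=(x'-y_0)/\ell$. The ray $x'+ae$, $a\ge0$, leaves the convex hull. So $\tilde P(x'+a_ke,t_k)=0$ for a bounded sequence $a_k\ge r/5$, and we may assume $a_k\to a_*>0$.

The polynomial $(a,s)\mapsto P(s(x'+ae),s)$ is not identically zero. For large $|s|$, its roots in $a$ are given by finitely many convergent Puiseux series in $1/s$. One of them, $a(s)$, takes the values $a_k$ along a subsequence. Therefore $a(s)\to a_*$ as $|s|\to\infty$ in any direction.

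Set $x=x'+a_*e$ and $\beta(s)=a(s)-a_*$. Let $s\to-\infty$ through real values, so that $\beta$ is complex and tends to $0$. With $q(y)=\frac12|y-x|^2-\frac12|y_0-x|^2$, the equation $\Psi(s(x+\beta e),s)=0$ becomes

$$\int(y-x-\beta e)\,\exp\Big(|s|\big[q(y)-\beta\,e\cdot(y-y_0)\big]\Big)\rho(y)\,dy=0. \tag{5}$$

On $\mathcal M$, the inequality $|y-x'|\le\ell$ reads $|y-y_0|^2\le2\ell\,e\cdot(y-y_0)$. Consequently

$$q(y)=\tfrac12|y-y_0|^2-(\ell+a_*)\,e\cdot(y-y_0)\le-\frac{a_*}{2\ell}|y-y_0|^2 .$$

Also $|e\cdot(y-y_0)|\le C|y-y_0|^2$ on $\mathcal M$, because $e$ is normal at $y_0$. Rescale local coordinates at $y_0$ by $|s|^{1/2}$. By dominated convergence, $|s|^{m/2}$ times the left side of (5) tends to a positive multiple of $y_0-x\neq0$. This contradiction rules out (b).

**Step 3: the shape of $\mathcal M$.** Alternative (a) therefore holds.

Suppose $m\le d-2$. The boundary of a thin tube around a component of $\mathcal M$ is a connected hypersurface with the same normals as that component. By Proposition 2 it is a round sphere. The component is obtained from it by moving a constant distance along the normals, so it is a $(d-1)$-sphere or a point. This contradicts $1\le m\le d-2$.

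Hence $m=d-1$, and by Proposition 2 every component is a round sphere. Two spheres with different centers have two different normals through a generic point, so all the centers agree.

Finally, a persistent hypersurface has $\dim Z_t=d-1$ for all small $t$, so it is a union of concentric spheres. Conversely, for such a union and constant $\rho$, the height $h_t$ is locally constant by symmetry, and Lemma 1 gives persistence. ∎

### 5.5 The spherical case

Here $\rho$ is constant. Let $\nu$ be a unit normal field of $\mathcal M$ in the sphere, and let $H=\vec H\cdot\nu$ be its mean curvature in the sphere. The normal space of $\mathcal M$ in $\mathbb R^d$ at $x$ is spanned by $x$ and $\nu(x)$.

*Proof of Theorem 2(1).* By Münzner (1980), $\mathcal M$ is a regular level set of a smooth function $f$ on the sphere with the following properties: $|\nabla f|^2$ is a quadratic polynomial in $f$, $\Delta f$ is an affine function of $f$, and $f(x\cos u+\nu(x)\sin u)$ does not depend on $x\in\mathcal M$.

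The polynomials in $f$ of degree at most $k$ thus form a finite-dimensional space preserved by the spherical Laplacian, so this space is spanned by spherical harmonics. By the Funk–Hecke formula, it is preserved by every integral operator whose kernel is a continuous function of the scalar product.

By the coarea formula, the uniform measure on $\mathcal M$ is a weak limit of measures whose densities are polynomials in $f$. It follows that $p_t(z)$ depends only on $|z|$ and $f(z/|z|)$. Hence $p_t(ax+b\nu(x))$ does not depend on $x\in\mathcal M$. By Lemma 1, $h_t$ is constant and $\mathcal M$ is persistent. ∎

*Proof of Theorem 2(2).* Let $\mathcal M$ be persistent and not isoparametric. By Section 3, $|\mathrm{II}|$ is constant and $R_t\subset Z_t$ for small $t$. The points $x/t+\eta(x,t)$, with $x\in\mathcal M$ and $t$ small, form an immersed hypersurface of $\mathbb R^d$ on which $\Psi=0$. They therefore lie in $\mathcal V$. By Propositions 1 and 2, $\mathcal V=\{P=0\}$ for a polynomial $P$.

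**Step 1: continuation of the ridge.** Fix $x\in\mathcal M$ and write $\nu=\nu(x)$. We first observe that

$$\lambda_k\to+\infty,\quad \beta_k\text{ real and bounded},\quad \Psi(\lambda_kx+\beta_k\nu)=0\quad\Longrightarrow\quad\beta_k\to H(x)/2. \tag{6}$$

Indeed, put $\xi_k=\lambda_kx+\beta_k\nu$. The mean $z_k$ of $y$ under the weight $e^{\xi_k\cdot y}$ tends to $x$ and is parallel to $\xi_k$. So $z_k=t_k\xi_k$ with $t_k\to0^+$, and (1) gives $z_k\in Z_{t_k}$. Since $z_k$ lies in the normal disc at $x$, Lemma 1 gives $\beta_k=\eta(x,t_k)\cdot\nu$. This proves (6). In particular, $P$ does not vanish identically on the plane spanned by $x$ and $\nu$.

In this plane, the curve $x/t+\eta(x,t)$ is a graph $\lambda x+\beta(\lambda)\nu$ over large $\lambda$. The function $\beta$ is smooth in $1/\lambda$ up to $0$, with $\beta(\infty)=H(x)/2$. It is also algebraic. Its Puiseux series at infinity must then contain only integer powers, with real coefficients. So $\beta$ is holomorphic at infinity, and

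$$\Psi(\lambda x+\beta(\lambda)\nu)=0\quad\text{for all large negative }\lambda, \tag{7}$$

where $\beta(\lambda)$ is real and tends to $H(x)/2$.

**Step 2: central symmetry.** Let $\mu(x)=\min_{y\in\mathcal M}x\cdot y$. As $\lambda\to-\infty$, the weights in (7) concentrate on the minimizers. So some convex combination of minimizers is parallel to $x$.

The function $\mu$ is Lipschitz on $\mathcal M$. Wherever it is differentiable, every minimizer has projection $\nabla\mu(x)$ on $T_x\mathcal M$. Averaging gives $\nabla\mu=0$ almost everywhere, so $\mu$ is constant. All minimizers therefore have the form

$$\mu x\pm\sqrt{1-\mu^2}\,\nu .$$

Suppose $\mu>-1$. Then both signs occur, since a convex combination is parallel to $x$. Every point of $-\mathcal M$ is at the same positive distance from $\mathcal M$. The two shortest arcs from $-x$ to $\mathcal M$ leave $-\mathcal M$ on opposite sides. They do not meet $-\mathcal M$ again, because their other points are closer to $\mathcal M$. As $-\mathcal M$ separates the sphere and is disjoint from $\mathcal M$, this contradicts the connectedness of $\mathcal M$. Hence $\mu=-1$, that is, $\mathcal M=-\mathcal M$.

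**Step 3: minimality.** By Step 2, $\Psi$ is even. So (7) gives $\Psi(|\lambda|x-\beta(\lambda)\nu)=0$ for large negative $\lambda$. By (6), $-H(x)/2=H(x)/2$. Thus $H\equiv0$. ∎

## 6 Related work & Discussion

The stable latent set is due to Ventura et al. (2025). Small-noise expansions of the kind used in Lemma 1 are standard. See Genovese et al. (2014) for density ridges and Zhang et al. (2026) for curvature terms in the score. For finitely supported data, the score has finitely many zeros at every time (Okuno, 2026, building on an argument of Wang); Améndola and Rodriguez (2026) also prove finiteness of the modes. Those results do not extend to continuous data, as the sphere shows.

The closest rigidity theorems concern objects that do not move. Magnanini and Sakaguchi (1997, 2002) characterize balls through stationary critical points and stationary isothermic surfaces. Savo (2016) derives the isoparametric property from constant heat flow through a fixed boundary. Kirchheim and Preiss (2002) and Laurain and Petrache (2019) study uniformly distributed measures, for which $p_t$ is constant on the fixed support. In Theorem 1, by contrast, the hypersurface is unknown, may move, and need only exist during an arbitrary interval of times. Individual moving maxima are very flexible (Enciso et al., 2019), so the rigidity comes from their forming a hypersurface.

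Several ideas in the proofs are adapted from other subjects. Recovering a shape from the asymptotic zeros of a Fourier transform is familiar from the Pompeiu problem (Berenstein, 1980). Lemma 3 uses the Newton polytope and the convexity of amoeba complements (Gelfand et al., 1994). The reflection argument in Proposition 2 is in the spirit of the theory of transnormal systems (Bolton, 1973; Miyaoka, 2013).

Our results leave dimension estimation by the spectral gap intact. By (8) below, $tJ$ on the ridge converges to minus the normal projection, so the gap does report $\dim\mathcal M$. It should not be read as the dimension of $\mathcal M_t$. For every closed hypersurface other than a union of concentric spheres, the two differ outside a discrete set of times.

Three questions are not settled here. We do not know whether the exceptional times allowed by Theorem 1 ever occur. For $d\ge6$ we have not excluded the second alternative in Theorem 2, although a non-isoparametric example would contradict the strong form of Chern's conjecture on minimal hypersurfaces. Finally, we do not classify persistent manifolds of general codimension.

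## Appendix A. Analytical derivation of the ridge

*Proof of Lemma 1.* Take $r$ smaller than the reach of $\mathcal M$. If $v$ is normal at $x$ and $|v|\le r$, then $x$ is the unique and nondegenerate nearest point to $x+v$. Laplace's method with parameters gives

$$\log p_t(x+v)=-\frac{d-m}2\log(2\pi t)-\frac{|v|^2}{2t}+b(x,v,t), \tag{8}$$

where $b$ is smooth up to $t=0$ and

$$b(x,v,0)=\log\rho(x)-\tfrac12\log\det(I-v\cdot\mathrm{II}).$$

For small $t$, the function (8) is strictly concave in $v$. Its critical point equation $v=t\nabla_vb$ has a unique solution by contraction. This solution has the form $v=t\eta(x,t)$, with $\eta$ smooth and $\eta(x,0)=\nabla_vb(x,0,0)=\vec H/2$. This proves (1). It also shows that a ridge point is a zero of the score exactly when $x$ is critical for $h_t$.

If $z\in\mathcal M_t$, equation (1) gives $\langle|y-z|^2\rangle=\operatorname{tr}\operatorname{Cov}(y)\le dt$. So $z\in\mathcal T$ for small $t$, and hence $z\in R_t$. If $\mathcal M_t=R_t$, every point is critical for $h_t$. Conversely, if $h_t$ is locally constant, every ridge point is a local maximum of $p_t$. This proves (2).

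For (3), write $\mathcal M$ near $x$ as the graph of $f(u)=\frac12\mathrm{II}(u,u)+O(|u|^3)$ over its tangent space. With $u\sim\mathcal N(0,tI_m)$ restricted to the chart, and up to an exponentially small error,

$$\frac{e^{b(x,0,t)}}{\rho}=\mathbb E\Big[e^{-|f(u)|^2/2t}\sqrt{\det(I+Df^\top Df)}\Big]=1-\frac t8\big(|\vec H|^2+2|\mathrm{II}|^2\big)+\frac t2|\mathrm{II}|^2+O(t^2).$$

Moving from $v=0$ to $v=t\eta$ adds $t|\vec H|^2/8+O(t^2)$ to (8). The first-order terms sum to $t|\mathrm{II}|^2/4$. ∎

## Appendix B. Asymptotics at complex time

*Proof of Lemma 2.* Part (1) is the stationary phase formula (Hörmander, 1990, Theorems 7.7.1 and 7.7.5). The same theorems give, for some $k$,

$$\Big|\int e^{i\omega\psi}g\,dy\Big|\le C(1+|\omega|)^{-m/2}\|g\|_{C^k}. \tag{9}$$

For part (2), write $\lambda=\sigma+i\omega$. Let $\chi$ be a cutoff equal to $1$ near $y_*$ and supported in a Morse chart, where $\psi-\psi(y_*)=-|u|^2/2$. Let $\tilde g$ be $\chi g$ times the volume density in this chart. By Plancherel's identity,

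$$\lambda^{m/2}\int e^{-\lambda|u|^2/2}\tilde g\,du=(2\pi)^{-m/2}\int e^{-|\kappa|^2/2\lambda}\,\widehat{\tilde g}(\kappa)\,d\kappa=(2\pi)^{m/2}\tilde g(0)+O(|\lambda|^{-1}),$$

uniformly for $\sigma>0$.

For the remaining part, apply (9) to the amplitude $(1-\chi)g\,e^{\sigma(\psi-\psi(y_*))}$. Its $C^k$ norm is $O(\sigma^ke^{-\delta\sigma})$ for some $\delta>0$. Since $|\lambda|\le(1+\sigma)(1+|\omega|)$, its contribution after multiplication by $\lambda^{m/2}$ is $O(\sigma^{k+m/2}e^{-\delta\sigma})$. This tends to zero uniformly in $\omega$. ∎
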